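\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Short proofs of common Lyapunov function conditions for robust diffusive stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
McGrane-Corrigan, de Andrade Moral and Mason proved that two stable discrete-time positive linear systems with a common diagonal Lyapunov function remain stable under every diagonal diffusive coupling that preserves positivity. We prove their theorem in full using only the triangle inequality, applied to an eigenvector, and the Cauchy--Schwarz inequality. For the same couplings, the method also shortens and strengthens their theorem on joint linear copositive Lyapunov functions: a common non-increasing linear function with positive coefficients is enough, with no irreducibility or joint strictness assumption. Their two results on Leslie matrices follow in a few lines each.
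\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Positive linear time-invariant (LTI) systems are the basic models of structured populations, and their stability can be certified by Lyapunov functions of a very simple form, either linear or diagonal quadratic \cite{FarRin}. Common Lyapunov functions of these types are a standard tool for switched positive systems \cite{MasSho}. They also bear on a question from ecology. If a population would die out on each of two isolated patches, can movement between the patches make it persist? When no admissible movement can do so, the coupled system is called \emph{robustly diffusively stable} (RDS).

Guiver, Packman and Townley \cite{Guiv} showed that a common linear copositive Lyapunov function implies RDS, and De Leenheer \cite{deLee} obtained such a result for continuous-time systems with an invariant cone. McGrane-Corrigan, de Andrade Moral and Mason \cite{MMM} then found further conditions for diagonal coupling. Their main result \cite[Theorem 2]{MMM} is that a common diagonal Lyapunov function implies RDS. Its proof converts the Stein inequality into the Lyapunov inequality by a matrix identity and applies Gershgorin's theorem to part of a $2n\times 2n$ block matrix. It then invokes the characterisation of Schur-stable nonnegative matrices by diagonal Lyapunov inequalities. A separate, longer argument \cite[Theorem 3]{MMM} shows that a joint linear copositive Lyapunov function (JLCLF) implies RDS, provided one of the two system matrices is irreducible.

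We derive both theorems from one inequality, obtained by taking absolute values in an eigenvector equation. The first then needs a single inner product, and no appeal to the theorems of Lyapunov, Perron--Frobenius or Gershgorin. The second needs only a different choice of multiplier, which also shows that two of its hypotheses can be dropped.

The ingredients have a long history. Replacing a vector by its entrywise modulus is a classical device for nonnegative matrices; see \cite[Lemma 1]{GTZ} for its use with quadratic forms. The favourable sign of the coupling term in a diagonal quadratic form is also what drives the proof in \cite{MMM}. More generally, the compatibility of diffusion with diagonally weighted norms is well known in continuous time \cite{Cross,WangLi,AmSon}; see \cite{OfMar} for a recent characterisation of the norms compatible with diagonal damping. Our second multiplier is a weighted form of the sign function familiar from $L^1$ estimates for diffusion equations. What we add is the shorter common argument and the stronger form of the linear condition.

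Section \ref{sec:prel} states the problem and proves the basic inequality. Section \ref{sec:diag} contains the proof of the main theorem. Sections \ref{sec:lin} and \ref{sec:Les}, which are not needed for that proof, treat linear copositive functions and Leslie matrices respectively.

\section{Preliminaries and problem definition}\label{sec:prel}

We write $\mathbb{R}^n_+$ and $\mathbb{R}^{n\times n}_+$ for the sets of vectors and matrices with nonnegative entries. The relation $\leq$, the modulus $|z|$ and the maximum of two vectors or matrices are taken entrywise, and $x\ll y$ means that $x_i<y_i$ for every $i$. For symmetric matrices, $\succ 0$ and $\prec 0$ indicate positive and negative definiteness. A matrix $A$ is Schur-stable if its spectral radius $\rho(A)$ is less than $1$ or, equivalently, if $A^k\to 0$.

In Sections \ref{sec:lin} and \ref{sec:Les} we use the following observation. If $A\in\mathbb{R}^{n\times n}_+$ is Schur-stable, then
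\begin{equation}\label{eq:zero}
0\leq x\leq Ax \quad\implies\quad x=0,
\end{equation}
since iteration gives $x\leq A^kx\to 0$.

\subsection{Problem definition}

Let $A,B\in\mathbb{R}^{n\times n}_+$ be the matrices of two positive LTI systems. Call a matrix $D$ \emph{admissible} if $0\leq D\leq A$ and $D\leq B$. Coupling the systems through $D$ gives
\[
\Sigma_{A,B}:\quad
\begin{pmatrix}x(t+1)\\ y(t+1)\end{pmatrix}
=M\begin{pmatrix}x(t)\\ y(t)\end{pmatrix},
\qquad
M=\begin{pmatrix}A-D & D\\ D & B-D\end{pmatrix}\geq 0 .
\]
The system $\Sigma_{A,B}$ is RDS with respect to a set of admissible matrices if $\rho(M)<1$ for each $D$ in that set. As in \cite{MMM}, $\mathcal{D}_{A,B}$ is the set of admissible diagonal matrices.

All of our proofs begin with the next lemma.

\begin{lem}\label{lem:key}
Let $D$ be admissible and put $\rho=\rho(M)$. There are $u,w\in\mathbb{R}^n_+$, not both zero, such that
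\begin{equation}\label{eq:key}
\rho u\leq Au-D(u-w),\qquad \rho w\leq Bw+D(u-w).
\end{equation}
\end{lem}

\begin{proof}
Take a complex eigenvector $z$ of $M$ whose eigenvalue has modulus $\rho$. As $M\geq0$, the triangle inequality gives $\rho|z|=|Mz|\leq M|z|$. Let $u$ and $w$ be the two halves of $|z|$.
\end{proof}

\section{Common diagonal Lyapunov functions and RDS}\label{sec:diag}

The following is \cite[Theorem 2]{MMM}. That paper assumes at the outset that $A$ and $B$ are Schur-stable, which the proof below does not need.

\begin{thm}\label{thm:diag}
For $A,B\in\mathbb{R}^{n\times n}_+$, each of the following statements implies the next.
\begin{itemize}
\item[(i)] Some diagonal $E\succ0$ satisfies $A^TEA-E\prec0$ and $B^TEB-E\prec0$.
\item[(ii)] Some diagonal $E\succ0$ satisfies
\[
(A-I)^TE+E(A-I)\prec0,\qquad (B-I)^TE+E(B-I)\prec0 .
\]
\item[(iii)] $\rho(M)<1$ for every $D\in\mathcal{D}_{A,B}$.
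\end{itemize}
\end{thm}

\begin{proof}
Write $\langle x,y\rangle=x^TEy$ and $\|x\|^2=\langle x,x\rangle$. For $C\in\{A,B\}$ and all $x\neq0$, (i) says that $\|Cx\|<\|x\|$, while (ii) says that $\langle x,Cx\rangle<\|x\|^2$. So (i) implies (ii) by the Cauchy--Schwarz inequality.

Assume (ii) and let $D\in\mathcal{D}_{A,B}$. Multiply the inequalities \eqref{eq:key} by the nonnegative rows $u^TE$ and $w^TE$ respectively, and add:
\begin{align*}
\rho\,(\|u\|^2+\|w\|^2)
&\leq\langle u,Au\rangle+\langle w,Bw\rangle-\sum_{i} e_{ii}d_{ii}(u_i-w_i)^2\\
&<\|u\|^2+\|w\|^2 .
\end{align*}
The last step uses (ii) and $(u,w)\neq(0,0)$. Hence $\rho<1$.
\end{proof}

The same display gives a decay rate that is uniform in the coupling: for every $D\in\mathcal{D}_{A,B}$,
\[
\rho(M)\leq\max_{\|x\|=1}\max\{\langle x,Ax\rangle,\langle x,Bx\rangle\}.
\]

\section{Linear copositive Lyapunov functions and RDS}\label{sec:lin}

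A vector $v\gg0$ defines a JLCLF $V(x)=v^Tx$ for $A$ and $B$ if
\begin{equation}\label{eq:weak}
v^TA\leq v^T,\qquad v^TB\leq v^T,
\end{equation}
and, in addition, $v^T(A+B)\ll 2v^T$. Theorem 3 of \cite{MMM} deduces RDS with respect to $\mathcal{D}_{A,B}$ from a JLCLF when $A$ and $B$ are Schur-stable and one of them is irreducible. It is a special case of the next result, which uses neither the strict inequality nor irreducibility.

\begin{thm}\label{thm:lin}
Let $A,B\in\mathbb{R}^{n\times n}_+$ be Schur-stable, and suppose that \eqref{eq:weak} holds for some $v\gg0$. Then $\rho(M)<1$ for every $D\in\mathcal{D}_{A,B}$.
\end{thm}

\begin{proof}
Suppose that $\rho(M)\geq1$, so that \eqref{eq:key} holds with $1$ in place of $\rho$. Put $p_i=v_i$ if $u_i>0$ and $p_i=0$ otherwise, and define $q$ from $w$ in the same way. Then $(p_i-q_i)(u_i-w_i)\geq0$ for all $i$. Multiplying the two inequalities by $p^T$ and $q^T$ and adding gives
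\[
\sum_j (A^Tp-p)_j\,u_j+\sum_j(B^Tq-q)_j\,w_j\;\geq\;\sum_i d_{ii}(p_i-q_i)(u_i-w_i)\;\geq\;0 .
\]
If $u_j>0$, then $(A^Tp)_j\leq(A^Tv)_j\leq v_j=p_j$, and likewise for $w$, $B$, $q$. So no term on the left is positive, and all of them must vanish. Thus $(A^Tp)_j=p_j$ when $u_j>0$, while $(A^Tp)_j\geq0=p_j$ when $u_j=0$. This gives $p\leq A^Tp$, so $p=0$ by \eqref{eq:zero} applied to $A^T$, and therefore $u=0$. In the same way $w=0$, contrary to Lemma \ref{lem:key}.
\end{proof}

Our first example shows that Theorem \ref{thm:lin} covers pairs that have no JLCLF and to which Theorem \ref{thm:diag} does not apply.

\begin{example}
The matrices
\[
A=\frac1{16}\begin{pmatrix}8&0&0\\ 8&8&0\\ 0&8&15\end{pmatrix},\qquad
B=\frac1{16}\begin{pmatrix}8&0&8\\ 8&15&0\\ 0&0&8\end{pmatrix}
\]
both have eigenvalues $1/2$, $1/2$, $15/16$, and their column sums are at most $1$. Theorem \ref{thm:lin}, with $v=(1,1,1)^T$, gives RDS with respect to $\mathcal{D}_{A,B}$.

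Any $v\gg0$ satisfying \eqref{eq:weak} has $v_1\geq v_2\geq v_3\geq v_1$. The first entry of $v^T(A+B)$ then equals $2v_1$, so there is no JLCLF.

Next suppose that $E=\mathrm{diag}(e_1,e_2,e_3)$ satisfies (ii) of Theorem \ref{thm:diag}. The principal minor on $\{2,3\}$ in the inequality for $A$ gives $e_2>2e_3$. The principal minors on $\{1,2\}$ and $\{1,3\}$ in the inequality for $B$ give $e_1>2e_2$ and $4e_3>e_1$. Together these yield $e_1>e_1$, which is impossible.
\end{example}

The second example shows that neither theorem extends to all admissible couplings.

\begin{example}\label{ex:nondiag}
Let
\[
A=\frac12\begin{pmatrix}1&1\\ 1&0\end{pmatrix},\qquad
B=\frac12\begin{pmatrix}0&1\\ 1&1\end{pmatrix},\qquad
D=\frac12\begin{pmatrix}0&1\\ 1&0\end{pmatrix}.
\]
Both $A$ and $B$ are irreducible and symmetric, with eigenvalues $(1\pm\sqrt5)/4$. Hence (i) of Theorem \ref{thm:diag} holds with $E=I$. Also, $v=(1,1)^T$ defines a JLCLF. However, $D$ is admissible and $M$ fixes $(1,0,0,1)^T$, so $\rho(M)\geq1$.
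\end{example}

\section{Leslie matrices and RDS}\label{sec:Les}

An extended Leslie matrix is a nonnegative matrix whose non-zero entries lie in the first row, on the subdiagonal, or in position $(n,n)$. For these matrices, \cite{MMM} gives two conditions for RDS under couplings that need not be diagonal. Both follow from Lemma \ref{lem:key}, and neither proof uses the Leslie pattern, so we state them for general nonnegative matrices.

The first contains \cite[Theorem 4]{MMM}. Its proof is the sign argument of that paper, applied to \eqref{eq:key}.

\begin{thm}\label{thm:row}
Let $A,B\in\mathbb{R}^{n\times n}_+$ be Schur-stable. Then $\rho(M)<1$ for every admissible $D$ with at most one non-zero row.
\end{thm}

\begin{proof}
Suppose that $\rho(M)\geq1$. The vector $D(u-w)$ in \eqref{eq:key} has at most one non-zero entry. After exchanging the two systems if necessary, we may assume that $D(u-w)\geq0$. Then $u\leq Au$, so $u=0$ by \eqref{eq:zero}. Now $w\leq Bw-Dw\leq Bw$, so $w=0$ as well, a contradiction.
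\end{proof}

For the second, let $S_1$ and $S_2$ be obtained from $\max(A,B)$ by replacing its first row with that of $A$ and of $B$ respectively. For Leslie matrices, the next result contains \cite[Proposition 1]{MMM}. That proposition was derived from a characterisation of common linear Lyapunov functions by row selections, which we do not need.

\begin{pro}\label{pro:S}
Let $A,B\in\mathbb{R}^{n\times n}_+$. If $S_1$ and $S_2$ are Schur-stable, then $\rho(M)<1$ for every admissible $D$.
\end{pro}

\begin{proof}
Suppose that $\rho(M)\geq1$ and put $m=\max(u,w)\neq0$. By \eqref{eq:key}, $u\leq(A-D)u+Dw\leq Am$, and similarly $w\leq Bm$. Hence $m\leq S_1m$ if $u_1\geq w_1$, and $m\leq S_2m$ otherwise. Either case contradicts \eqref{eq:zero}.
\end{proof}

\section{Concluding remarks}

The four sufficient conditions for RDS in \cite{MMM} all follow from the inequalities \eqref{eq:key}. For diagonal coupling, the idea is to weight each coordinate of $u$ and $w$ by the same nonnegative, non-decreasing function of its value, so that the coupling term has the right sign. Weights proportional to the coordinate give Theorem \ref{thm:diag}, and weights that record only whether it is positive give Theorem \ref{thm:lin}. Example \ref{ex:nondiag} shows that some restriction on the coupling is needed in both cases. It would be of interest to know whether other monotone weights lead to further conditions that are easy to check.

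\begin{thebibliography}{99}

\bibitem{FarRin}
L.~Farina, S.~Rinaldi, Positive Linear Systems: Theory and Applications, Wiley, 2000.

\bibitem{MasSho}
O.~Mason, R.~Shorten, On linear copositive Lyapunov functions and the stability of switched positive linear systems, IEEE Trans. Automat. Control 52 (2007) 1346--1349.

\bibitem{Guiv}
C.~Guiver, D.~Packman, S.~Townley, A necessary condition for dispersal driven growth of populations with discrete patch dynamics, J. Theoret. Biol. 424 (2017) 11--25.

\bibitem{deLee}
P.~De Leenheer, Stability of diffusively coupled linear systems with an invariant cone, Linear Algebra Appl. 580 (2019) 396--416.

\bibitem{MMM}
B.~McGrane-Corrigan, R.~de Andrade Moral, O.~Mason, Observations on robust diffusive stability and common Lyapunov functions, arXiv preprint, June 2025.

\bibitem{GTZ}
M.~Goldberg, E.~Tadmor, G.~Zwas, Numerical radius of positive matrices, Linear Algebra Appl. 12 (1975) 209--214.

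\bibitem{Cross}
G.~W.~Cross, Three types of matrix stability, Linear Algebra Appl. 20 (1978) 253--263.

\bibitem{WangLi}
L.~Wang, M.~Y.~Li, Diffusion-driven instability in reaction-diffusion systems, J. Math. Anal. Appl. 254 (2001) 138--153.

\bibitem{AmSon}
Z.~Aminzare, E.~D.~Sontag, Logarithmic Lipschitz norms and diffusion-induced instability, arXiv:1208.0326, 2012.

\bibitem{OfMar}
R.~Ofir, M.~Margaliot, Orthant-monotonic norms and admissible matrix measures, arXiv:2605.24567, 2026.

\end{thebibliography}

\end{document}
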